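# Sharp rounding thresholds for the Laplacian quasi-maximum likelihood estimator of affine causal processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how coarsely a sample of size $n$ can be rounded before the Laplacian quasi-maximum likelihood estimator (QMLE) loses its usual Gaussian limit. We consider affine causal processes with smooth coefficients, exponentially decaying memory, a smooth symmetric noise density and sufficiently many moments. The data are recorded on a grid of mesh $h_n=o(n^{-1/4})$, a range in which the Gaussian QMLE is unaffected. For the Laplacian QMLE we give a necessary and sufficient condition. If the conditional mean is autoregressive with coefficients $a\in\mathbb R^p$ and the mesh decreases regularly, the condition is
$$h_n=o\Big(\min_{m\ge1}\big\{m/\sqrt n+\operatorname{dist}(ma,\mathbb Z^p)\big\}\Big).$$
For $p=1$, irrational $a$ and $h_n=n^{-\gamma}$, the critical exponent is $\frac12-\frac1{2\mu}$, where $\mu$ is the irrationality exponent of $a$. A nontrivial moving average part removes the obstruction. For a quadratic autoregression with bounded noise, the usual limit holds exactly when $\gamma>1/3$.

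## 1. Introduction

Our aim is to find the precision with which a time series must be recorded for the Laplacian QMLE to keep its limit law. We work with the affine causal processes of Doukhan and Wintenberger (2008) and Bardet and Wintenberger (2009). These are the stationary solutions of
$$X_t=M_{\theta_0}(\mathbf X_t)\,\zeta_t+f_{\theta_0}(\mathbf X_t),\qquad \mathbf X_t=(X_{t-1},X_{t-2},\dots),\qquad t\in\mathbb Z,\tag{1.1}$$
in which

- $\theta_0\in\Theta\subset\mathbb R^d$ is to be estimated;
- the $\zeta_t$ are i.i.d. and symmetric, with density $g$, variance $\sigma_\zeta^2$ and $\mathrm E|\zeta_0|=1$;
- the families $f_\theta$ and $M_\theta>0$ are given.

For the Laplacian QMLE $\hat\theta_n$, Bardet, Boularouk and Djaballah (2017, Theorem 3.3) give the limit
$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\ \mathcal D\ }\mathcal N_d\big(0,\Gamma^{-1}\Sigma\,\Gamma^{-1}\big).\tag{AN}$$
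Here $\Gamma=\Gamma_M+2g(0)\Gamma_F$ and $\Sigma=(\sigma_\zeta^2-1)\Gamma_M+\Gamma_F$, with $\Gamma_F$ and $\Gamma_M$ defined in (2.2). They prefer this estimator to the Gaussian QMLE because it needs fewer moments and resists outliers. Outliers are large errors in a few observations, whereas rounding is a small error in all of them. The factor $g(0)$ suggests that rounding may matter, since rounded data have no density.

Two benchmarks are classical. The median of a sample rounded to a grid of mesh $h$ needs $h=o(n^{-1/2})$. Least squares has a bias of order $h^2$ and therefore tolerates $h=o(n^{-1/4})$ (Dempster and Rubin, 1983; Stam and Cogger, 1993).

We show that the Laplacian QMLE realizes every exponent between these two. Under the smoothness, memory and moment conditions of Section 2, and for $h=o(n^{-1/4})$, we prove that (AN) is equivalent to a lattice point estimate. We then settle that estimate for the models below, where $h=n^{-\gamma}$ and $\gamma>1/4$.

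| Conditional mean | Validity of (AN) |
|---|---|
| known, as in GARCH | every $\gamma>1/4$ |
| ARMA with a nontrivial MA part | every $\gamma>1/4$ |
| AR($p$) with rational coefficients | if and only if $\gamma>1/2$ |
| AR(1), coefficient with irrationality exponent $\mu\in[2,\infty]$ | holds for $\gamma>\frac12-\frac1{2\mu}$, fails for $\gamma<\frac12-\frac1{2\mu}$ |
| $\theta_0X_{t-1}^2$, with small $\theta_0>0$, $M\equiv1$ and bounded noise | if and only if $\gamma>1/3$ |

The failure can cost a power of $n$ in the rate of convergence. In all these cases the Gaussian QMLE keeps its limit law.

Section 2 fixes the estimator and the assumptions. Section 3 states the results, compares them with earlier work and gives examples. The proofs are in Section 4.

## 2. Definition and assumptions

### 2.1. Definition of the estimator

We observe $Y_1,\dots,Y_n$, where $Y_t=h\lfloor X_t/h+1/2\rfloor$. Throughout, the mesh $h=h_n>0$ satisfies
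$$h_n=o(n^{-1/4}).\tag{2.1}$$
We call the mesh *regular* if, in addition, $n^{1/4}h_n$ is nonincreasing and $\inf_nh_{n+1}/h_n>0$. Set
$$q_\theta(y,x)=\log M_\theta(x)+\frac{|y-f_\theta(x)|}{M_\theta(x)},\qquad \hat L_n(\theta)=\sum_{t=1}^nq_\theta\big(Y_t,(Y_{t-1},\dots,Y_1,0,0,\dots)\big).$$
The Laplacian QMLE $\hat\theta_n$ is any measurable minimizer of $\hat L_n$ on $\Theta$. From now on, (AN) refers to this estimator computed from rounded data. The Gaussian QMLE is defined in the same way from $\log M_\theta(x)+(y-f_\theta(x))^2/(2\sigma_\zeta^2M_\theta(x)^2)$.

Write $\mathbf Y_t=(Y_{t-1},Y_{t-2},\dots)$, $\mathbf X=\mathbf X_0$ and $\mathbf Y=\mathbf Y_0$. A dot denotes the gradient in $\theta$. The symbols $f,M,\dot f,\dot M$ without arguments denote values at $(\theta_0,\mathbf X)$. Then
$$\Gamma_F=\mathrm E[M^{-2}\dot f\dot f'],\qquad\Gamma_M=\mathrm E[M^{-2}\dot M\dot M'].\tag{2.2}$$

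### 2.2. Smoothness and stationarity

Fix $\rho\in(0,1)$. Let $\mathbb X$ be the Banach space of real sequences with norm $|x|_\rho=\sum_{j\ge1}\rho^j|x_j|$.

- **Condition C1** (Smoothness). The maps $(\theta,x)\mapsto f_\theta(x)$ and $(\theta,x)\mapsto M_\theta(x)$ are of class $C^3$ for $\theta$ in a neighbourhood of $\Theta$ and $x\in\mathbb X$. For some $\kappa\ge1$, they and their derivatives up to order three are bounded by $C(1+|x|_\rho)^\kappa$. Moreover $\inf M_\theta(x)>0$.

- **Condition C2** (Stationarity). The solution $X_t$ is a fixed measurable function of $(\zeta_t,\zeta_{t-1},\dots)$, and $\mathrm E|X_0|^r+\mathrm E|\zeta_0|^r<\infty$. The sequence $\mathrm E|X_0-X_0^{(k)}|$ decays geometrically. The superscript $(k)$ means that all $\zeta_{-j}$ with $j\ge k$ are replaced by independent copies.

Here $r$ is a sufficiently large number depending only on $\kappa$ and $d$. We do not try to minimize it.

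Condition C2 holds in the stationarity set $\Theta(r)$ of Bardet et al. (2017) when the Lipschitz coefficients decay exponentially. Indeed, $u_k=\mathrm E|X_0-X_0^{(k)}|$ is then bounded and satisfies $u_k\le\sum_jc_ju_{k-j}$ for $k\ge1$, where $\sum_j c_j<1$ and $c_j$ decays exponentially.

### 2.3. Assumptions on the noise and the parameter

- **Condition C3** (Noise). The density $g$ is of class $C^2$ and $g(0)>0$. The function $S(z)=(1+z^2)(|g'(z)|+|g''(z)|)/g(z)$ satisfies $\mathrm E\,S(\zeta_0)^4<\infty$.

- **Condition C4** (Identifiability). The set $\Theta$ is compact with $\theta_0$ in its interior, and $\Gamma_F+\Gamma_M$ is positive definite. If $f_\theta(\mathbf X)=f$ and $M_\theta(\mathbf X)=M$ a.s., then $\theta=\theta_0$.

After rescaling, the Gaussian and logistic laws satisfy C3. So do Student laws with enough degrees of freedom and the density proportional to $(B^2-z^2)_+^9$.

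Since $g'$ and $g''$ vanish almost everywhere on $\{g=0\}$, C3 gives $\int(1+z^2)(|g'|+|g''|)<\infty$. In particular $g$ and $g'$ are bounded. Under C3 and C4, both $\Gamma$ and $\Sigma$ are positive definite.

## 3. Asymptotic normality of the estimator under rounding

### 3.1. Necessary and sufficient conditions

Let $\{x\}$ be the fractional part of $x$ and put $\Psi(x)=\{x\}(1-\{x\})$. For $v\in\mathbb R^d$ define
$$R_n(v)=nh^2\,\mathrm E\left[M^{-2}\left\{\Psi\Big(\frac{f_{\theta_0+v/\sqrt n}(\mathbf Y)}h\Big)-\Psi\Big(\frac{f_{\theta_0}(\mathbf Y)}h\Big)\right\}\right].$$
This quantity records how the position of the fitted values relative to the grid changes when the parameter moves by $v/\sqrt n$.

**Theorem 3.1.** *Assume C1–C4 and (2.1). Then (AN) holds if and only if $R_n(v)\to0$ for every $v\in\mathbb R^d$. In that case the convergence of $R_n$ is locally uniform.*

As $\Psi$ is Lipschitz, $R_n(v)=O(h\sqrt n)$. Hence (AN) holds when $h=o(n^{-1/2})$. It also holds throughout the range (2.1) when $f_\theta$ does not depend on $\theta$.

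The next result shows that any failure is due to the estimator rather than to a lack of information in the data.

**Proposition 3.1.** *Assume C1–C4 and (2.1).*

1. *The Gaussian QMLE has the same $\sqrt n$ limit law as with exact observations.*
2. *Let the $\xi_t$ be i.i.d., uniform on $[-\frac12,\frac12]$ and independent of $X$. If the first argument $Y_t$ of $q_\theta$ in $\hat L_n$ is replaced by $Y_t+h\xi_t$, the resulting estimator satisfies (AN).*

For a finite or infinite sequence $\lambda$, put $\langle\lambda\rangle=\sup_j\operatorname{dist}(\lambda_j,\mathbb Z)$. For $a\in\mathbb R^p$ put
$$\delta_n(a)=\min_{m\in\mathbb N,\ m\ge1}\Big(\frac m{\sqrt n}+\langle ma\rangle\Big).$$

**Theorem 3.2.** *Assume C1–C4 and (2.1).*

1. *Let $f_\theta(x)=\theta_1x_1+\dots+\theta_px_p$ with $1\le p\le d$, and let $a$ consist of the first $p$ coordinates of $\theta_0$. For a regular mesh,*
$$\text{(AN) holds}\iff h_n=o(\delta_n(a)).$$
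2. *Let $f_\theta(x)=\sum_{j\ge1}\pi_j(\theta)x_j$. Suppose that $1-\sum_j\pi_j(\theta_0)z^j=P(z)/Q(z)$ for coprime polynomials with $Q(0)=1$ and $\deg Q\ge1$. Then (AN) holds.*

The volatility may depend on all coordinates of $\theta$ and on the whole past. Neither it nor the noise law enters the threshold.

For a curved conditional mean, a polynomial loss of tolerance can occur on a whole interval of parameters. Suppose that the noise is supported in $[-B,B]$ and that $0<\theta_0<1/(4B)$. The maps $x\mapsto\theta_0x^2+\zeta_t$ are then uniform contractions of $[-2B,2B]$. Hence
$$X_t=\theta_0X_{t-1}^2+\zeta_t\tag{3.1}$$
has a unique stationary solution in this interval. Take $f_\theta(x)=\theta x_1^2$, $M_\theta\equiv1$, and a compact interval $\Theta$ with $\theta_0$ in its interior. Then C1, C2 and C4 hold.

**Theorem 3.3.** *In this setting, assume C3 and let $h_n=n^{-\gamma}$ with $\gamma>1/4$. For every $\theta_0\in(0,1/(4B))$, (AN) holds if and only if $\gamma>1/3$.*

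### 3.2. Comments on these limit theorems

Three lines of earlier work are close to ours.

- **Exact observations.** Davis and Dunsmuir (1997), Zhu and Ling (2011) and Bardet et al. (2017) study absolute deviation contrasts for ARMA, ARMA-GARCH and affine causal models respectively. Our proofs do not use their limit theorems. We ask for more moments and smoothness, and shorter memory, than the last paper does. In particular, the Laplace noise density and nonsmooth APARCH volatilities are excluded. Our negative results apply to Gaussian AR(1) processes, which belong to their class. Within the range (2.1), the condition $h=o(n^{-1/2})$ therefore cannot be weakened for that class as a whole.

- **Rounded observations.** Hampel (1974) expressed the sensitivity of the median to rounding through its infinite local-shift sensitivity. Dempster and Rubin (1983) and Stam and Cogger (1993) deal with least squares and moment estimators. Lemma 4.1(i) below is a form of the Sheppard expansion that underlies this literature. Rásonyi (2016) proves consistency of the maximum likelihood estimator for a rounded Gaussian AR(1) process. The added uniform noise in Proposition 3.1 is the jittering device that Machado and Santos Silva (2005) apply to counts. We know of no earlier sharp rounding threshold for the Laplacian QMLE, even for an AR(1) process.

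- **Lattice points.** Expanding a periodic Bernoulli function in a Fourier series is the standard approach to counting lattice points near lines and curves. The square-root order of the discrepancy of a parabola goes back to Popov (1975), and we prove the weighted version that we need by Weyl differencing. The passage back from a limit law to a lattice estimate rests on the uniqueness of monotone transport maps (McCann, 1995). Dependence is handled by the coupling and projection method of Wu (2005).

### 3.3. Examples

**1/ Autoregressive means.** A causal AR($p$) process with $M\equiv1$ and Gaussian noise satisfies C1–C4 for any compact $\Theta$ having $\theta_0$ in its interior.

For irrational $a$, the irrationality exponent $\mu(a)$ is the supremum of the $\nu$ such that $|a-b/m|<m^{-\nu}$ for infinitely many fractions $b/m$. It takes every value in $[2,\infty]$. The number $a$ is *badly approximable* if $\inf_{m\ge1}m\langle ma\rangle>0$. Such numbers form a Lebesgue null set containing the quadratic irrationals.

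**Proposition 3.2.** *Assume C1–C4 and (2.1), with the autoregressive mean of Theorem 3.2(1).*

1. *If $a\in\mathbb Q^p$, then (AN) holds if and only if $h_n=o(n^{-1/2})$. For $h_n=n^{-1/2}$, (AN) holds if and only if $a\notin\mathbb Q^p$.*
2. *For $h_n=n^{-\gamma}$ with $\frac14<\gamma<\frac12$, (AN) holds if and only if $m^{2\gamma/(1-2\gamma)}\langle ma\rangle\to\infty$. Thus, for $p=1$ and irrational $a$, it holds when $\gamma>\frac12-\frac1{2\mu(a)}$ and fails when $\gamma<\frac12-\frac1{2\mu(a)}$.*
3. *For $p=1$, (AN) holds for all regular meshes if and only if $a$ is badly approximable. For $p\ge2$, it holds for all regular meshes when $a$ lies outside a Lebesgue null set.*
4. *Let $p=1$ and $h_n=n^{-1/4}(\log 2n)^{-\beta}$ with $\beta>0$. For $a$ outside a Lebesgue null set, (AN) holds if and only if $\beta>1/2$.*

Below the critical exponent, the rate itself can be lost.

**Proposition 3.3.** *Let $X_t=aX_{t-1}+\zeta_t$, where $|a|<1$, $a$ is irrational, $\mu=\mu(a)>2$, and the noise has moments of all orders. Let $h_n=n^{-\gamma}$ with $\gamma>1/4$. Let $\hat\theta_n$ be the smallest minimizer of $\hat L_n$ on a compact interval having $a$ in its interior. For every $s>\gamma/(1-1/\mu)$ there is a deterministic subsequence along which, almost surely, $|\hat\theta_n-a|\ge n^{-s}$ eventually.*

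When $\gamma<\frac12-\frac1{2\mu}$, one can take $s<1/2$.

**2/ ARMA-GARCH processes.** Consider a causal ARMA-GARCH process with $r$ moments. Suppose that on the compact set $\Theta$ the MA polynomial is invertible, the GARCH coefficients are positive, and those of the lagged variances sum to less than one.

For $\rho$ close to one, $f_\theta$ is a bounded linear form on $\mathbb X$. Likewise $M_\theta^2$ is a positive constant plus a bounded nonnegative quadratic form. Both depend smoothly on $\theta$, so C1 holds with $\kappa=6$. The recursion in Section 2.2, applied to the squared volatility and followed by the ARMA filter, gives C2.

Under C3, C4 and (2.1), we conclude that (AN) holds for GARCH, and for ARMA-GARCH with coprime polynomials and a nontrivial MA part. For AR-GARCH with a regular mesh, it holds exactly when $h_n=o(\delta_n(a))$.

## 4. Proofs

Put $N=h\sqrt n$, so that (2.1) reads $Nh\to0$. We take $n$ large enough that $h\le1$. Let
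$$\mathcal F_t=\sigma(\zeta_s:s\le t),\qquad U_t=1+|\mathbf X_t|_\rho,\qquad V_t=U_t+|\zeta_t|,\qquad \mathrm e(x)=e^{2\pi ix}.$$

The positive constants $c,C$ do not depend on $n$ or $h$. The exponent $\kappa'$ may change from line to line but depends only on $\kappa$. A quantity attached to time $t$ is $O_*(\epsilon)$ if it is bounded by $C\epsilon V_t^{\kappa'}$. We use only moments of $V_t$ whose order is bounded in terms of $\kappa$ and $d$, and this fixes $r$.

A function on $\mathbb X$ is *$k$-tame* if it is $C^k$ and its derivatives of orders $0,\dots,k$ are bounded by $C(1+|x|_\rho)^{\kappa'}$. Each partial derivative $\partial_j$ with respect to $x_j$ gains a factor $\rho^j$.

**Lemma 4.1.**

*(i) If $W$ is 1-tame and $K$ is 2-tame, then $\big|\mathrm E[W(\mathbf X)(K(\mathbf Y)-K(\mathbf X))]\big|\le Ch^2$.*

*(ii) If $W$ is 2-tame then, uniformly over bounded linear forms $x\mapsto\sum_j\lambda_jx_j$ on $\mathbb X$,*
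$$\Big|\mathrm E\Big[W(\mathbf X)\,\mathrm e\Big(\sum_j\lambda_jY_{-j}/h\Big)\Big]\Big|\le C\min\big(1,h^2/\langle\lambda\rangle^2\big).$$

*(iii) The sequence $\mathrm E|Y_0-Y_0^{(k)}|$ decays geometrically, uniformly in $h\le1$.*

*Proof.* Fix $j\ge1$. Given $\mathcal F_{-j-1}$, the vector $(X_{-1},\dots,X_{-j})$ has density $P_j=\prod_{i\le j}p_i$. Here
$$p_i=M_{\theta_0}^{-1}\,g\big((x_i-f_{\theta_0})/M_{\theta_0}\big),$$
with $f_{\theta_0}$ and $M_{\theta_0}$ evaluated at $(x_{i+1},x_{i+2},\dots)$. By the chain rule, almost everywhere,
$$|\partial_jp_i|+|\partial_j^2p_i|\le C\rho^{j-i}U_{-i}^{\kappa'}\big(1+S(\zeta_{-i})\big)\,p_i,$$
where $U_{-i}$ and $\zeta_{-i}$ are read as functions of $x$.

Let $\Xi_j$ be the sum over $i\le j$ of the factors multiplying $p_i$ on the right. Then $|\partial_jP_j|\le\Xi_jP_j$ and $|\partial_j^2P_j|\le(\Xi_j+\Xi_j^2)P_j$. Since $U_{-i}$ and $\zeta_{-i}$ are independent, $\sup_j\|\Xi_j\|_4<\infty$. The Cauchy–Schwarz inequality therefore gives, for $k$-tame $W$,
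$$\mathrm E\int\big|\partial_j^k(WP_j)\big|\,dx_1\cdots dx_j\le C,\qquad k=0,1,2,\tag{4.1}$$
uniformly in $j$.

(i) Since $|\mathbf Y-\mathbf X|_\rho\le Ch$, Taylor's formula shows that the expectation equals
$$\sum_j\mathrm E\big[(W\partial_jK)(\mathbf X)\,(Y_{-j}-X_{-j})\big]+O(h^2).$$
The functions $\rho^{-j}W\partial_jK$ are 1-tame, uniformly in $j$. The rounding error, as a function of $x_j$, has a primitive bounded by $h^2/8$. Integration by parts and (4.1) bound the $j$th term by $C\rho^jh^2$.

(ii) Call the expectation $I$. Shifting $x_j$ by $\pm h$ multiplies the exponential by $\mathrm e(\pm\lambda_j)$. Hence $4\sin^2(\pi\lambda_j)|I|$ is at most the expected $L^1$ norm of the second difference of $WP_j$ in $x_j$ with step $h$. By (4.1), this is at most $Ch^2$. It remains to optimize over $j$.

(iii) The density $p_X$ of $X_0$ satisfies $\int|p_X'|\le C$, so $\sum_{l\in\mathbb Z}p_X(x+lh)\le C/h$ for all $x$. Thus $X_0$ lies within $\epsilon$ of $h(\mathbb Z+\frac12)$ with probability at most $C\epsilon/h$. With $u_k=\mathrm E|X_0-X_0^{(k)}|$, we obtain
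$$\mathrm E|Y_0-Y_0^{(k)}|\le u_k+h\,\mathrm P(Y_0\ne Y_0^{(k)})\le u_k+u_k/\epsilon+C\epsilon.$$
Take $\epsilon=\sqrt{u_k}$. ∎

Write $\tilde f_\theta=f_\theta(\mathbf Y)$ and $\tilde M_\theta=M_\theta(\mathbf Y)$, dropping the index when $\theta=\theta_0$. Put $\tilde q_t(\theta)=q_\theta(Y_t,\mathbf Y_t)$ and
$$\mathcal K_n(v)=\tfrac12v'\Gamma v+g(0)N^2\,\mathrm E\Big[M^{-2}\big\{\Psi(\tilde f/h+v'\dot f/N)-\Psi(\tilde f/h)\big\}\Big].$$

The function $y^2+\Psi(y)$ is the piecewise linear interpolation of $y^2$ at the integers. It follows that $y\mapsto y^2+\Psi(b+y)$ is convex for every $b$. Since
$$\tfrac12v'\Gamma v=\tfrac12v'\Gamma_Mv+g(0)\,\mathrm E[M^{-2}(v'\dot f)^2],$$
the function $\mathcal K_n$ is convex, with $\mathcal K_n(0)=0$.

Moreover, $\Psi$ is 1-Lipschitz and
$$\tilde f_{\theta_0+u}-\tilde f=u'\dot f+O_*\big(|u|(h+|u|)\big).\tag{4.2}$$
Consequently
$$\big|\mathcal K_n(v)-\tfrac12v'\Gamma v\big|\le CN|v|,\qquad \mathcal K_n(v)=\tfrac12v'\Gamma v+g(0)R_n(v)+o(1),\tag{4.3}$$
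the second relation being locally uniform in $v$.

Fix $\eta_0\in(0,1)$ such that the closed ball of radius $\eta_0$ around $\theta_0$ lies in $\Theta$.

**Lemma 4.2.** *Uniformly for $|u|\le\eta_0$,*
$$n\,\mathrm E[\tilde q_0(\theta_0+u)-\tilde q_0(\theta_0)]=\mathcal K_n(\sqrt n\,u)+O\big(n|u|(h+|u|)^2\big).$$

*Proof.* Let $\theta=\theta_0+u$, $\epsilon=|u|(h+|u|)^2$ and $\phi(b)=\mathrm E[\,|Y_0-b|\mid\mathcal F_{-1}]$. We have
$$\big|\,|Y_0-b|-|X_0-b|-\operatorname{sgn}(X_0-b)(Y_0-X_0)\big|\le h\mathbf 1_{\{|X_0-b|\le h\}}.$$
The conditional density of $X_0$ is uniformly bounded, and its product with $\operatorname{sgn}(x-b)$ has uniformly bounded variation. Integrating the rounding error by parts gives
$$\phi(b)=\mathrm E[\,|X_0-b|\mid\mathcal F_{-1}]+O(h^2).$$
By symmetry $\mathrm E|\zeta_0-z|=1+O(z^2)$, and therefore
$$\phi(\tilde f)=M+O_*(h^2).\tag{4.4}$$

Let $G$ be the distribution function of $\zeta_0$. The event $Y_0\le b$ is the event $X_0<h(\lfloor b/h\rfloor+\frac12)$. For almost every $b$, this gives
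$$\phi'(b)=2G\Big(\frac{b-f+\frac h2\Psi'(b/h)}M\Big)-1.$$
We use $2G(z)-1=2g(0)z+O(z^2)$, integrate from $\tilde f$ to $\tilde f_\theta$, and apply (4.2). The result is
$$\phi(\tilde f_\theta)-\phi(\tilde f)=\frac{g(0)}M\Big[(u'\dot f)^2+2u'\dot f\,(\tilde f-f)+h^2\Big\{\Psi\Big(\frac{\tilde f+u'\dot f}h\Big)-\Psi\Big(\frac{\tilde f}h\Big)\Big\}\Big]+O_*(\epsilon).\tag{4.5}$$
The square bracket is $O_*(|u|(h+|u|))$.

Now put $\ell=\log(\tilde M_\theta/\tilde M)=u'\dot M/M+O_*(|u|(h+|u|))$, and note that $e^{|\ell|}=O_*(1)$. The conditional expectation of $\tilde q_0(\theta)-\tilde q_0(\theta_0)$ is
$$(e^{-\ell}-1+\ell)+\Big(\frac{\phi(\tilde f)}{\tilde M}-1\Big)(e^{-\ell}-1)+\frac{\phi(\tilde f_\theta)-\phi(\tilde f)}{\tilde M_\theta}.$$
By (4.4), the first two terms add up to
$$\tfrac12(u'\dot M/M)^2+M^{-2}u'\dot M\,(\tilde M-M)+O_*(\epsilon).$$
In the third term, replacing $\tilde M_\theta$ by $M$ costs $O_*(\epsilon)$.

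By Lemma 4.1(i), both $M^{-2}u'\dot M(\tilde M-M)$ and $M^{-2}u'\dot f(\tilde f-f)$ have expectation $O(|u|h^2)$. The remaining terms have expectation $\mathcal K_n(\sqrt nu)/n$. ∎

Define the score of the exact observations by
$$z_t=\frac{\dot M_{\theta_0}(\mathbf X_t)(|\zeta_t|-1)+\dot f_{\theta_0}(\mathbf X_t)\operatorname{sgn}\zeta_t}{M_{\theta_0}(\mathbf X_t)},\qquad Z_n=\frac1{\sqrt n}\sum_{t=1}^nz_t.$$
The $z_t$ are stationary ergodic martingale differences, and by symmetry their covariance is $\Sigma$. Hence $Z_n\to\mathcal N_d(0,\Sigma)$ in law. Put
$$D_t(u)=\tilde q_t(\theta_0+u)-\tilde q_t(\theta_0)+u'z_t,\qquad F_n(u)=\sum_{t=1}^n\big(D_t(u)-\mathrm ED_t(u)\big).$$

**Lemma 4.3.** *We have*
$$\sup_{|u|\le\eta_0}|F_n(u)|=O_P(\sqrt n\log n),\qquad\sup_{|u|\le n^{-1/5}}\frac{|F_n(u)|}{1+\sqrt n|u|}=o_P(1).$$

*Proof.* Let $s=2d+2$ and $n^{-1/2}\le\eta\le\eta_0$. The event
$$A=\{|\zeta_0|\le C(\eta+h)U_0^{\kappa'}\}$$
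has probability $O(\eta+h)$. Outside $A$, the residual $Y_0-\tilde f_{\theta_0+u}$ has the sign of $\zeta_0$ for all $|u|\le\eta$. There $D_0$ is differentiable, with gradient $O_*(\eta+h)$. On $A$, its Lipschitz constant is $O_*(1)$. By the Cauchy–Schwarz inequality, the Lipschitz constant of $D_0$ on $\{|u|\le\eta\}$ has $L^s$ norm at most $C\tau$, where $\tau=(\eta+h)^{1/(2s)}$.

For $k\ge1$, the coupling leaves $\zeta_0$ unchanged. Thus
$$|D_0(u)-D_0^{(k)}(u)|\le C(V_0+V_0^{(k)})^{\kappa'}\min\big(1,\ |Y_0-Y_0^{(k)}|+|\mathbf Y-\mathbf Y^{(k)}|_\rho+|\mathbf X-\mathbf X^{(k)}|_\rho\big).$$
By C2 and Lemma 4.1(iii), the $L^s$ norm of this difference is at most $C\rho_1^k$ for some $\rho_1<1$.

For $w_1,w_2$ in the unit ball, let $H_t=D_t(\eta w_1)-D_t(\eta w_2)$ and $x=\eta\tau|w_1-w_2|$. Write
$$H_t-\mathrm EH_t=\sum_{k\ge0}\big(\mathrm E[H_t\mid\mathcal F_{t-k}]-\mathrm E[H_t\mid\mathcal F_{t-k-1}]\big).$$
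Since $\mathrm E[H_0\mid\mathcal F_{-k}]-\mathrm EH_0=\mathrm E[H_0-H_0^{(k)}\mid\mathcal F_{-k}]$, the $k$th term has $L^s$ norm at most $C\min(x,\rho_1^k)$. For fixed $k$, these terms are martingale differences in $t$. Burkholder's inequality yields
$$\|F_n(\eta w_1)-F_n(\eta w_2)\|_s\le C\sqrt n\,x\log(2+1/x)\le C\sqrt n\,\eta\tau(\log n)\,|w_1-w_2|^{1/2}.$$
As $s/2>d$ and $F_n(0)=0$, Kolmogorov's continuity criterion gives
$$\Big\|\sup_{|u|\le\eta}|F_n(u)|\Big\|_s\le C\sqrt n\,\eta\,(\eta+h)^{1/(2s)}\log n.$$
The choice $\eta=\eta_0$ proves the first assertion. For the second, divide by $\sqrt n\eta$ and sum over the radii $\eta=2^in^{-1/2}\le2n^{-1/5}$. The sum is $O(n^{-1/(10s)}\log^2n)$. ∎

### Proof of Theorem 3.1

**1/ Reduction to a convex problem.** Replacing $Y_0,Y_{-1},\dots$ by zeros changes $\tilde q_t(\theta)$ by at most $C\rho^tV_1V_t^{\kappa'}$, uniformly in $\theta$ and $h$. These bounds are almost surely summable. The effect on $\sum_t(\tilde q_t(\theta_0+u)-\tilde q_t(\theta_0))$ is at most
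$$C\sum_{t\ge1}V_t^{\kappa'}\min(\rho^tV_1,|u|).$$
This bound does not depend on $n$ and tends almost surely to zero as $u\to0$.

We also have $\sup_\theta|\tilde q_t(\theta)-q_\theta(X_t,\mathbf X_t)|=O_*(h)$. By the uniform ergodic theorem, $\hat L_n/n$ converges uniformly in probability to the continuous function $L(\theta)=\mathrm Eq_\theta(X_0,\mathbf X)$.

Symmetry and $g(0)>0$ imply $\mathrm E|\zeta_0-z|>1$ for $z\ne0$. Together with C4 and the inequality $x-1-\log x>0$ for $x\neq1$, this shows that $\theta_0$ is the only minimizer of $L$. Hence $\hat u=\hat\theta_n-\theta_0\to0$ in probability.

After decreasing $\eta_0$, Lemma 4.2 and (4.3) give
$$\mathrm E[\tilde q_0(\theta_0+u)-\tilde q_0(\theta_0)]\ge c|u|^2-Ch|u|,\qquad|u|\le\eta_0.\tag{4.6}$$
The first part of Lemma 4.3 now implies $|\hat u|=O_P(n^{-1/4}\sqrt{\log n})$. Thus $|\hat u|\le n^{-1/5}$ with probability tending to one.

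Put $\hat v=\sqrt n\hat u$. The second part of Lemma 4.3 and (4.6) give $c|\hat v|^2\le CN|\hat v|+O_P(1+|\hat v|)$. Therefore $\hat u=O_P(h+n^{-1/2})$, and the remainder in Lemma 4.2 at $u=\hat u$ is $o_P(1)|\hat v|$. Since $\hat\theta_n$ minimizes $\hat L_n$, we conclude that for every fixed $A$,
$$\mathcal K_n(\hat v)-\hat v'Z_n\le\inf_{|v|\le A}\big\{\mathcal K_n(v)-v'Z_n\big\}+o_P(1+|\hat v|).\tag{4.7}$$

**2/ Sufficiency.** Suppose that $R_n\to0$ pointwise. By (4.3), the convex functions $\mathcal K_n$ converge pointwise to $\frac12v'\Gamma v$. The convergence is then locally uniform (Rockafellar, 1970, Theorem 10.8), and so is that of $R_n$.

For each $A\ge1$ and large $n$, convexity gives $\mathcal K_n(v)\ge cA|v|$ on $\{|v|\ge A\}$, with $c$ independent of $A$. By (4.7) with $v=0$, the event $|\hat v|\ge A$ forces $cA\le|Z_n|+o_P(1)$. So $\hat v$ is tight.

Comparing with $v=\Gamma^{-1}Z_n$ in (4.7), we get
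$$(\hat v-\Gamma^{-1}Z_n)'\,\Gamma\,(\hat v-\Gamma^{-1}Z_n)=o_P(1),$$
which proves (AN).

**3/ Necessity.** Suppose that (AN) holds. By (4.7), $\mathcal K_n(\hat v)$ is bounded above in probability. The limit law of $\hat v$ charges every open ball. Hence each ball contains, for all large $n$, a point at which $\mathcal K_n$ is at most a constant depending only on the ball.

Apply this to small balls around the vertices of a large simplex. Convexity shows that the $\mathcal K_n$ are locally uniformly bounded above. They are also locally uniformly bounded below, because $\mathcal K_n(v)\ge-\mathcal K_n(-v)$.

Every subsequence therefore has a further subsequence along which $\mathcal K_n$ converges locally uniformly to a finite convex function $\mathcal K$ (Rockafellar, 1970, Theorem 10.9). We may also assume that $(\hat v,Z_n)$ converges in law to a pair $(V,Z)$. By (4.7), almost surely
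$$\mathcal K(V)-V'Z\le\mathcal K(v)-v'Z\quad\text{for all }v.$$
Since $V$ has a density, $Z=\nabla\mathcal K(V)$ almost surely.

Thus $\nabla\mathcal K$ carries $\mathcal N_d(0,\Gamma^{-1}\Sigma\Gamma^{-1})$ to $\mathcal N_d(0,\Sigma)$. So does $v\mapsto\Gamma v$, which is also the gradient of a convex function. By the main theorem of McCann (1995), two gradients of convex functions that carry an absolutely continuous probability measure to the same law agree almost everywhere for that measure.

As $\mathcal K(0)=0$, we obtain $\mathcal K(v)=\frac12v'\Gamma v$. This holds for every subsequential limit, so (4.3) gives $R_n\to0$. ∎

### Proof of Proposition 3.1

In both cases Lemma 4.2 holds with $\mathcal K_n$ replaced by a fixed positive definite quadratic form, as we now check. Steps 1/ and 2/ above then apply.

**1/** For the Gaussian contrast, take $\phi(b)=\mathrm E[(Y_0-b)^2\mid\mathcal F_{-1}]$. Integration by parts shows that $Y_0-X_0$ and $(X_0-f)(Y_0-X_0)$ have conditional expectations $O(h^2)$. Therefore
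$$\phi(\tilde f)=\sigma_\zeta^2M^2+O_*(h^2),\qquad\phi'(b)=2(b-f)+O(h^2).$$
The calculation of Lemma 4.2 gives the form $\frac12v'\Gamma^Gv$, where $\Gamma^G=2\Gamma_M+\Gamma_F/\sigma_\zeta^2$. Lemma 4.3 holds with the score
$$z_0^G=M^{-1}\big\{\dot M(\zeta_0^2/\sigma_\zeta^2-1)+\dot f\,\zeta_0/\sigma_\zeta^2\big\},$$
and no exceptional event $A$ is needed. The limit contrast is again minimized only at $\theta_0$, by C4.

The normalized estimator therefore equals $(\Gamma^G)^{-1}n^{-1/2}\sum_tz_t^G+o_P(1)$. The same argument with $Y=X$ gives the same expansion.

**2/** The conditional distribution function of $Y_0+h\xi_0$ interpolates that of $X_0$ linearly at the points of $h(\mathbb Z+\frac12)$. The two functions differ by $O(h^2)$, so (4.5) holds without the term in $\Psi$.

Adding $h\xi_0$ changes $\phi(b)$ by at most $h\,\mathrm P(|Y_0-b|\le h\mid\mathcal F_{-1})=O(h^2)$, so (4.4) persists. The quadratic form is therefore $\frac12v'\Gamma v$. Lemma 4.3 holds with $(\zeta_t,\xi_t)$ as the innovation. ∎

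The next two lemmas give the upper and lower lattice estimates. Put $\omega(x)=\min(x^{-1},x^{-2})$.

**Lemma 4.4.** *Fix $v$. Let $W_0=M^{-2}$, $W_1=M^{-2}v'\dot f$ and*
$$T_m(\theta)=\sum_{i=0,1}\big|\mathrm E[W_i\,\mathrm e(m\tilde f_\theta/h)]\big|.$$
*Then*
$$|R_n(v)|\le C\sup_{|\theta-\theta_0|\le|v|/\sqrt n}\ \sum_{m\ge1}\omega(m/N)\,T_m(\theta)+o(1).$$

*Proof.* We have
$$\Psi(x)=\frac16-\sum_{m\ge1}\frac{\cos2\pi mx}{\pi^2m^2}.$$
The frequencies $m>N$ satisfy the bound term by term.

Let $\Psi_N$ be the part of the series with $m\le N$, and let $\theta(s)=\theta_0+sv/\sqrt n$. Its contribution to $R_n(v)$ is
$$N\int_0^1\mathrm E\big[M^{-2}\,v'\dot f_{\theta(s)}(\mathbf Y)\,\Psi_N'(\tilde f_{\theta(s)}/h)\big]\,ds.$$
The sums $\Psi_N'(x)=\sum_{m\le N}2\sin(2\pi mx)/(\pi m)$ are bounded uniformly in $N$ and $x$. We may therefore replace $\dot f_{\theta(s)}(\mathbf Y)$ by $\dot f$, at a cost $O(Nh+h)=o(1)$. Expanding $\Psi_N'$ finishes the proof. ∎

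**Lemma 4.5.** *Suppose that $f_\theta$ is affine in $\theta$ and that (AN) holds. For every $w\in\mathbb R^d$ and every sequence $\vartheta_n=\theta_0+O(n^{-1/2})$,*
$$N\,\mathrm E\big[M^{-2}\,|w'\dot f_{\theta_0}(\mathbf Y)|\,\mathbf 1\{\tilde f_{\vartheta_n}\in h\mathbb Z\}\big]\to0.$$

*Proof.* The function $y\mapsto y^2+\Psi(b+y)$ is convex, and it is at least $|y|$ when $b$ is an integer. Hence
$$\Psi(b+y)+\Psi(b-y)-2\Psi(b)+2y^2\ge2|y|\,\mathbf 1\{b\in\mathbb Z\}.$$
Fix $t>0$. Take $b=\tilde f_{\vartheta_n}/h$ and $y=t\,w'\dot f_{\theta_0}(\mathbf Y)/N$, multiply by $N^2M^{-2}$, and take expectations. With $v_n=\sqrt n(\vartheta_n-\theta_0)$, the quantity in the lemma is at most
$$\frac{R_n(v_n+tw)+R_n(v_n-tw)-2R_n(v_n)}{2t}+Ct.$$
By Theorem 3.1, $R_n\to0$ locally uniformly. Let $n\to\infty$ and then $t\to0$. ∎

### Proof of Theorem 3.2

**1/ A bound for linear means.** Let $f_\theta(x)=\sum_j\pi_j(\theta)x_j$, which covers both parts of the theorem. Define
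$$\Lambda_n(\theta)=\inf_{m\ge1}\ \frac mN\max\Big(1,\frac{\langle m\pi(\theta)\rangle}h\Big).$$
We claim that
$$\Lambda_n(\theta_0)\to\infty\quad\Longrightarrow\quad\text{(AN)}.\tag{4.8}$$

Fix $v$ and let $|\theta-\theta_0|\le|v|/\sqrt n$. By C1,
$$\langle m\pi(\theta_0)\rangle/h\le\langle m\pi(\theta)\rangle/h+Cm/N.$$
It follows that $\Lambda_n(\theta_0)\le\Lambda_n(\theta)+C\Lambda_n(\theta)^2$. Under the hypothesis of (4.8), $\Lambda=\Lambda_n(\theta)$ thus tends to infinity uniformly over these $\theta$.

For $y\ge1$, let $E_y=\{m\ge0:\langle m\pi(\theta)\rangle\le hy\}$. This set contains $0$. The difference $l>0$ of two of its elements satisfies $\langle l\pi(\theta)\rangle\le2hy$, so $l\ge\Lambda N/(2y)$. As $\omega$ is decreasing, for $\Lambda\ge1$ we get
$$\sum_{m\in E_y\setminus\{0\}}\omega(m/N)\le\sum_{l\ge1}\omega\Big(\frac{l\Lambda}{2y}\Big)\le\frac{Cy\log(2+y)}\Lambda.$$
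Lemma 4.1(ii) gives $T_m(\theta)\le C\sum_{i\ge0}4^{-i}\mathbf 1\{m\in E_{2^i}\}$. Therefore
$$\sum_{m\ge1}\omega(m/N)T_m(\theta)\le\frac C\Lambda\sum_{i\ge0}2^{-i}(1+i)\to0.$$
Lemma 4.4 and Theorem 3.1 now prove (4.8).

**2/ A moving average part.** Let $q=\deg Q$, $\pi=\pi(\theta_0)$ and $\Pi_j=(\pi_j,\dots,\pi_{j+q-1})$. For $j$ at least some $j_0$, we have $\Pi_{j+1}=A\Pi_j$ with an invertible companion matrix $A$. Hence $|\Pi_{j+1}|_\infty\ge c|\Pi_j|_\infty$. These vectors tend to zero, and none vanishes because $P/Q$ is not a polynomial.

Given $m\ge1$, take the first $j\ge j_0$ with $m|\Pi_j|_\infty\le1/2$. Then
$$\langle m\pi\rangle\ge m|\Pi_j|_\infty\ge\min\big(|\Pi_{j_0}|_\infty,\ c/2\big).$$
So $\Lambda_n(\theta_0)\ge c/(Nh)\to\infty$, and (4.8) proves part 2.

**3/ Sufficiency in part 1.** Let the mesh be regular with $h_n=o(\delta_n(a))$. Suppose that $\Lambda_n(\theta_0)$ is bounded along a subsequence. Along it there are integers $m\ge1$ such that
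$$ms\le C\sqrt n\,h_n^2,\qquad\text{where } s=\max(h_n,\langle ma\rangle).$$
In particular $s\to0$.

Let $k\le n$ be the first index with $h_k\le s$. Then $k\to\infty$. Regularity gives $s<h_{k-1}\le Ch_k$ and $\sqrt nh_n^2\le\sqrt kh_k^2$. Consequently $m\le C\sqrt k\,h_k$, and
$$\delta_k(a)\le m/\sqrt k+s\le Ch_k.$$
This contradicts the hypothesis. So $\Lambda_n(\theta_0)\to\infty$ and (4.8) applies.

**4/ Necessity in part 1.** We first show that (AN) fails if, for infinitely many $n$, there are $m\ge1$ and $b\in\mathbb Z^p$ with
$$|a-b/m|_\infty\le n^{-1/2},\qquad m\le CN.\tag{4.9}$$

The law of $(X_{-1},\dots,X_{-p})$, weighted by $M^{-2}$, has the density
$$x\mapsto\mathrm E\big[M_{\theta_0}(x,X_{-p-1},X_{-p-2},\dots)^{-2}P_p(x)\big].$$
This function is continuous by dominated convergence and is not identically zero. It is therefore bounded below by a positive constant on some cube $I$, which we choose so that $|x_1|\ge c$ on $I$.

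By (4.9), $mh\to0$. So $I$ contains a cubic block of rounding cells of volume at least $c$, whose side consists of a multiple of $m$ cells. Index the cells by their centres $hk$, with $k\in\mathbb Z^p$. At least a fraction $1/m$ of the cells in the block satisfy $b'k\equiv0\pmod m$, since this congruence defines a subgroup of $(\mathbb Z/m\mathbb Z)^p$ of index at most $m$.

Let $\vartheta_n$ be $\theta_0$ with $a$ replaced by $b/m$. On these cells, $\tilde f_{\vartheta_n}\in h\mathbb Z$. With $w$ the first basis vector, the quantity in Lemma 4.5 is thus at least $cN/m$, which is bounded away from zero. Hence (AN) fails.

Now suppose that $\delta_n(a)\le Ch_n$ infinitely often, and let $m$ attain the minimum defining $\delta_n(a)$. If $\langle ma\rangle\le m/\sqrt n$, then (4.9) holds at $n$.

Otherwise put $k=\lfloor(m/\langle ma\rangle)^2\rfloor<n$. These indices tend to infinity, since $\langle ma\rangle\le Ch_n$. As the mesh is nonincreasing,
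$$\langle ma\rangle\le m/\sqrt k\le2\langle ma\rangle\le2Ch_k.$$
So (4.9) holds at $k$. In both cases (AN) fails. ∎

### Proof of Theorem 3.3

**1/ Necessity.** For each large integer $j$, take $n=\lceil(\theta_0j^2)^{1/\gamma}\rceil$ and $\vartheta_n=1/(j^2h)$. Then $\vartheta_n=\theta_0+O(1/n)$ and $j\asymp h^{-1/2}$.

If $Y_{-1}=hk$ with $k$ a multiple of $j$, then $\tilde f_{\vartheta_n}/h=(k/j)^2$ is an integer. The density of $X_0$ is bounded below on an interval away from zero, and $jh\to0$. The quantity in Lemma 4.5, with $w=1$, is therefore at least
$$cN/j\asymp n^{(1-3\gamma)/2}.$$
It can tend to zero only if $\gamma>1/3$.

**2/ Sufficiency.** The case $\gamma>1/2$ follows directly from Theorem 3.1, so let $1/3<\gamma\le1/2$. Then $N\ge1$.

Each of the two expectations in $T_m(\theta)$ has the form
$$S_m=\sum_kw_k\,\mathrm e(m\theta hk^2),\qquad w_k=\mathrm E\big[W_i\mathbf 1\{Y_{-1}=hk\}\big].$$
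The density of $X_0$ is compactly supported and has bounded variation. Hence $w_k=0$ for $|k|>C/h$, and
$$\sup_k|w_k|+\sum_k|w_{k+1}-w_k|\le Ch.$$
Expanding the square and summing by parts in $k$, we get
$$|S_m|^2\le\sum_{|l|\le C/h}\Big|\sum_kw_{k+l}w_k\,\mathrm e(2ml\theta hk)\Big|\le Ch^2\sum_{|l|\le C/h}\min\Big(\frac1h,\frac1{\langle2ml\theta h\rangle}\Big).$$

Fix $\epsilon\in(0,1)$ and sum over $m\le J$, where $J\ge1$. The terms with $l=0$ contribute $O(Jh)$. By the divisor bound, each positive integer $j\le CJ/h$ equals $2m|l|$ for at most $C_\epsilon(J/h)^\epsilon$ pairs $(m,l)$.

The points $j\theta h$ have spacing $\theta h\asymp h$ and lie in $O(J)$ unit intervals. Therefore
$$\sum_{1\le j\le CJ/h}\min\Big(\frac1h,\frac1{\langle j\theta h\rangle}\Big)\le\frac{CJ}h\log\frac2h.$$
It follows that $\sum_{m\le J}|S_m|^2\le C_\epsilon Jh\,(J/h)^{2\epsilon}$. By the Cauchy–Schwarz inequality,
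$$\sum_{m\le J}|S_m|\le C_\epsilon J^{1+\epsilon}h^{1/2-\epsilon},$$
uniformly for $\theta$ near $\theta_0$. Summing over dyadic ranges of $m$ gives
$$\sum_{m\ge1}\omega(m/N)T_m(\theta)\le C_\epsilon N^{1+\epsilon}h^{1/2-\epsilon}=C_\epsilon\,n^{(1+\epsilon-3\gamma)/2}.$$
This tends to zero for $\epsilon<3\gamma-1$. Lemma 4.4 and Theorem 3.1 conclude the proof. ∎

### Proof of Proposition 3.2

**1/** If $a=b/m$ and $N\not\to0$, then (4.9) holds along a subsequence, so (AN) fails. That argument did not use regularity. The converse follows from Theorem 3.1. If $a\notin\mathbb Q^p$, then
$$\sqrt n\,\delta_n(a)=\min_m\big(m+\sqrt n\langle ma\rangle\big)\to\infty,$$
and Theorem 3.2 applies to $h_n=n^{-1/2}$.

**2/** By 1/, we may assume $a\notin\mathbb Q^p$. Put $\nu=2\gamma/(1-2\gamma)$.

If $\delta_n(a)\le Cn^{-\gamma}$ infinitely often, the minimizing integers $m$ tend to infinity. They satisfy $m\le Cn^{1/2-\gamma}$, and hence $\langle ma\rangle\le Cm^{-\nu}$. Conversely, if $\langle ma\rangle\le Cm^{-\nu}$, then $n=\lceil m^{2/(1-2\gamma)}\rceil$ satisfies $\delta_n(a)\le Cn^{-\gamma}$. Theorem 3.2 gives the equivalence. The critical value of $\gamma$ corresponds to $\nu=\mu(a)-1$.

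**3/** If $\inf_mm\langle ma\rangle>0$, the arithmetic–geometric mean inequality gives $\delta_n(a)\ge cn^{-1/4}$. Then (AN) holds for every regular mesh. For $p\ge2$ this covers almost every $a$, by the Borel–Cantelli lemma and the convergence of $\sum_mm^{-p}$.

Now let $p=1$ and $\inf_mm\langle ma\rangle=0$. Then $\liminf_n n^{1/4}\delta_n(a)=0$. This is immediate for rational $a$, and otherwise follows by taking $n=\lceil(m/\langle ma\rangle)^2\rceil$. Put
$$h_n=n^{-1/4}\min_{k\le n}k^{1/4}\delta_k(a).$$
This mesh is regular because $\delta_{n+1}(a)\ge\delta_n(a)/\sqrt2$. It equals $\delta_n(a)$ infinitely often, so (AN) fails.

**4/** Let $a$ be irrational. If $\delta_n(a)\le Ch_n$ infinitely often, the minimizing integers tend to infinity, are eventually at most $n$, and satisfy
$$m\langle ma\rangle\le C(\log m)^{-2\beta}.$$
Conversely, this inequality implies $\delta_n(a)\le Ch_n$ for $n=\lceil m^4(\log m)^{4\beta}\rceil$.

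Khinchin's theorem (Khinchin, 1964) concerns positive functions $\psi$ with $m\psi(m)$ nonincreasing. For almost every $a$, the inequality $\langle ma\rangle<\psi(m)$ has infinitely many solutions if $\sum\psi(m)$ diverges, and finitely many if it converges. The series $\sum m^{-1}(\log m)^{-2\beta}$ converges exactly when $\beta>1/2$. By monotonicity it suffices to use rational $C$ and $\beta$, so one null set serves for all $\beta$. ∎

### Proof of Proposition 3.3

Fix $\epsilon>0$ and $2<\nu<\mu$ with $(\gamma+\epsilon)\nu/(\nu-1)<s$.

The contrast is convex and piecewise linear. Its smallest minimizer is an endpoint of $\Theta$ or a ratio $Y_t/Y_{t-1}$. The endpoints are at a fixed positive distance from $a$. Almost surely $\max_{t\le n}|Y_t|\le n^\epsilon$ for large $n$, and each ratio is then a fraction with denominator at most $n^{\gamma+\epsilon}$.

There are infinitely many fractions $b/m$ with $\Delta=|a-b/m|\le m^{-\nu}$. For each of them take
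$$n=\lfloor(2m\Delta)^{-1/(\gamma+\epsilon)}\rfloor.$$
These indices tend to infinity. A fraction other than $b/m$ with denominator at most $n^{\gamma+\epsilon}$ lies at distance at least $1/(mn^{\gamma+\epsilon})\ge2\Delta$ from $b/m$. So every candidate ratio lies at distance at least $\Delta$ from $a$.

Finally, $n^{-(\gamma+\epsilon)}\le Cm\Delta\le C\Delta^{1-1/\nu}$. Hence $\Delta\ge n^{-s}$ for all large $n$ in this subsequence. ∎
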